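# Ambient Gaussian Landmarks for the Gaussian Kernel: An Exponential Threshold and a Change of Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $\tau>0$ and form the Nyström approximant of $k(x,y)=e^{-\tau|x-y|^2/2}$ from $m$ independent standard Gaussian landmarks in $\mathbb R^n$, with $n\to\infty$. For the affine kernel, a proportional shortage of such landmarks only multiplies the kernel by a constant on a unit circle. We ask whether rescaling also recovers the Gaussian kernel.

On the circle, the approximant passes from $0$ to $k$ at an explicit exponential number of landmarks, with a normal profile. At every smaller exponential rate, rescaling fails, and we identify what it produces. As the rate increases from zero, the normalized approximant is asymptotically constant, then random, then a wider Gaussian kernel of fixed bandwidth, and then a Gaussian kernel of moving bandwidth with an oscillating antipodal image. For $\tau=1$ the transitions at positive rates occur near $m=1.241^n$, $1.652^n$ and $1.907^n$.

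For a deterministic query with $|x|^2/n\to\xi$, the threshold exponent is affine in $\xi$ on $[0,1]$. For every $\xi>1$, a rate below the affine formula suffices.

## 1 The rescaling question and the extent of the answer

Let $z_1,\dots,z_m$ be independent with law $\mu=N(0,I_n)$. Following Király [2] and Király, Kreuzer and Theran [3], consider

$$\tilde k_Z(x,y)=K(x,Z)K(Z,Z)^{-1}K(Z,y),\qquad R_Z(x)=k(x,x)-\tilde k_Z(x,x).$$

Let $\mathcal C_n$ be the unit circle in the first two coordinates. For $k(x,y)=1+x^\top y$ and $m\le n$, Ferudun [1, Theorem 6] proved that $\tilde k_Z\to\alpha k$ on $\mathcal C_n$ when $m/n\to\alpha$. If $\alpha>0$, this error can be removed by rescaling, since the true diagonal is known. Does a shortage of ambient landmarks also preserve the shape of a kernel of infinite rank?

We answer this for

$$k(x,y)=\exp(-\tau|x-y|^2/2),\qquad \tau>0\text{ fixed},$$

which [1] leaves aside. Here $K=K(Z,Z)$ is almost surely invertible and $\tilde k_Z(x,x)>0$. For a kernel $F$ with positive diagonal, write

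$$F^\circ(x,y)=F(x,y)/\sqrt{F(x,x)F(y,y)}.$$

Define $q\in(0,1)$ by $\tau=q/(1-q)^2$, and put

$$\beta=-\log q,\qquad h=-\log(1-q),\qquad \kappa=\frac{1+q}{1-q},$$

$$c_1=\tfrac12\log(1+2\tau)-\frac{\tau}{1+2\tau},\qquad c_2=h+\frac{\beta q^4}{1-q^4},\qquad c_3=h+\frac{\beta q^2}{1-q^2}.$$

Since $c_1-h=\frac12\log(1+q^2)-q/(1+q^2)<0$, we have $0<c_1<h<c_2<c_3$. For fixed queries and $n^{-1}\log m\to c$, Corollary 7 and Theorem 9 give the following.

| Rate | Asymptotic form of $\tilde k_Z^\circ$ |
|---|---|
| $c=0$ | the constant $1$ |
| $0<c<c_1$ | a random kernel built from a Poisson process |
| $c_1\le c\le c_2$ | the Gaussian kernel with parameter $\tau^2/(1+2\tau)$ |
| $c_2<c<c_3$ | a Gaussian kernel with parameter $\tau_c<\tau$, plus a multiple of its reflection, normalized |
| $c>c_3$ | $k$ |

Theorem 6 finds the reconstruction threshold for queries of norm up to $\sqrt n$. Proposition 11 shows that its formula holds no further.

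Three lines of earlier work are close. Lifshits and Tulyakova [4] found exponential thresholds with normal corrections for truncated Karhunen–Loève expansions of tensor-product fields. They use optimal linear functionals and average over the query, which corresponds to our exponent at $|x|^2=n$. Such a dimension count cannot detect an obstruction at one query or on one circle.

The idea that the high-frequency part of a kernel matrix acts as a ridge is developed by Mei, Misiakiewicz and Montanari [5] and by Misiakiewicz and Saeed [6]. Their test-error theorems concern $L^2(\mu)$ and assume concentration properties of the leading eigenfunctions. We need pointwise errors and eigenfunctions of degree proportional to $n$. Moreover, the ridge approximation of the full matrix is false in part of our range (Corollary 4).

Biroli and Mézard [7] studied kernel density estimators with exponentially many samples. They found the condensation transition of the random energy model; see also [8]. Once $K$ is shown to be close to the identity, our transition at $c_1$ is an instance of that mechanism. The transitions at $c_2$ and $c_3$ come from the inverse matrix. To our knowledge, these transitions and the dependence on the query are new.

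## 2 Projection and the spectral level of a query

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and put $k_x=k(x,\cdot)$. Let $P$ project orthogonally onto the span of the $k_{z_i}$. With $v(Z)=(v(z_i))_{i\le m}$,

$$\tilde k_Z(x,y)=\langle k_x,Pk_y\rangle,\qquad \|Pv\|^2=v(Z)^\top K^{-1}v(Z).$$

The operator $\Sigma=\int k_z\otimes k_z\,d\mu(z)$ satisfies $\langle f,\Sigma f\rangle=\int f^2d\mu$. Its diagonalization is classical [9, §4.3.1]. Let $H_j$ be the orthonormal Hermite polynomials for $N(0,1)$, and set

$$\psi_\alpha(x)=\kappa^{n/4}e^{-(\kappa-1)|x|^2/4}\prod_i H_{\alpha_i}(\sqrt\kappa\,x_i).$$

These functions form an orthonormal basis of $L^2(\mu)$. For complex $|p|<1$, Mehler's formula reads

$$\sum_\alpha p^{|\alpha|}\psi_\alpha(x)\psi_\alpha(y)=\Big(\frac{\kappa}{1-p^2}\Big)^{n/2}M_p(x,y),\tag{1}$$

where

$$M_p(x,y)=\exp\Big\{\frac{\kappa p}{1-p^2}\,x^\top y-\Big(\frac{\kappa-1}4+\frac{\kappa p^2}{2(1-p^2)}\Big)(|x|^2+|y|^2)\Big\}.$$

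Since $M_q=k$, the eigenvalues of $\Sigma$ are $\lambda_L=(1-q)^nq^L$, with eigenfunctions $\psi_\alpha$, $|\alpha|=L$. The corresponding projectors $\Pi_L$ satisfy

$$\sum_{L\ge0}s^L\langle k_x,\Pi_Lk_y\rangle=\Big(\frac{1-q^2}{1-q^2s^2}\Big)^{n/2}M_{qs}(x,y),\qquad |s|<1/q.\tag{2}$$

Put $Y=-\log\Sigma$. Let $Y_x$ be a random variable that equals $nh+\beta L$ with probability $\|\Pi_Lk_x\|^2$. Define

$$\gamma=\frac{\beta}{2\sinh\beta}<\frac12,\qquad D(\xi)=c_3+\gamma\xi,\qquad V(\xi)=\beta^2\Big(\frac{2q^2}{(1-q^2)^2}+\frac{q\xi}{(1+q)^2}\Big).$$

**Lemma 1.** *If $\xi_n=|x|^2/n$ is bounded, then $(Y_x-nD(\xi_n))/\sqrt{nV(\xi_n)}$ tends in law to $N(0,1)$. For $\xi\ge0$ and $\varepsilon>0$, there is $\delta>0$ such that*

$$\mathbb P\{Y_z\le n(D(\xi)-\varepsilon)\}\le e^{-\delta n}\quad\text{if }|z|^2\ge\xi n,$$

$$\mathbb P\{Y_z\ge n(D(\xi)+\varepsilon)\}\le e^{-\delta n}\quad\text{if }|z|^2\le\xi n.$$

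*Proof.* For complex $t$ near zero and $p=qe^{\beta t}$, equation (2) gives

$$\frac1n\log\mathbb Ee^{tY_x}=ht+\frac12\log\frac{1-q^2}{1-p^2}+\kappa\xi_n\Big(\frac p{1+p}-\frac q{1+q}\Big).$$

The first two derivatives at zero are $D(\xi_n)$ and $V(\xi_n)$. Taylor expansion at imaginary $t$ gives the normal limit. For real $t$, the coefficient of $\xi_n$ has the sign of $t$. Chernoff's inequality with a small fixed $t$ therefore gives both bounds, uniformly in the stated ranges. □

The next bound is a standard randomized quadrature argument; compare Bach [10].

**Lemma 2.** *For deterministic $v\in\mathcal H$,*

$$\mathbb E\|(I-P)v\|^2\le\langle v,(I+m\Sigma)^{-1}v\rangle.$$

*Consequently, for $\xi\ge0$ and $\varepsilon>0$ there is $\delta>0$ such that $\mathbb ER_Z(z)\le2e^{-\delta n}$ whenever $|z|^2\le\xi n$ and $\log m\ge n(D(\xi)+\varepsilon)$.*

*Proof.* Let $f=(I+m\Sigma)^{-1}v$. The vector $\sum_if(z_i)k_{z_i}$ lies in the range of $P$. Its mean is $v-f$, and its variance is at most $m\langle f,\Sigma f\rangle$. Its mean squared distance from $v$ is thus at most $\|f\|^2+m\langle f,\Sigma f\rangle=\langle v,f\rangle$.

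For $v=k_z$ this equals $\mathbb E(1+me^{-Y_z})^{-1}$. Apply Lemma 1 with $\varepsilon/2$. □

We also use the chi-square estimate

$$\mu\{|z|^2\le\xi n\}\le e^{-nJ(\xi)},\qquad J(\xi)=\tfrac12(\xi-1-\log\xi),\quad 0<\xi\le1,\tag{3}$$

which is sharp up to a factor $e^{o(n)}$.

## 3 The Gram matrix of the outer landmarks

**Lemma 3.** *Fix $\xi>0$ and $0<\bar c<D(\xi)$, and let $m\le e^{\bar cn}$. Call $z$ outer if $|z|^2\ge\xi n$, and inner otherwise. For any sufficiently small fixed $\delta>0$, put*

$$\theta=e^{-\delta n},\qquad Q=\mathbf 1\{m\Sigma>\theta\},\qquad K^Q=(\langle k_{z_i},Qk_{z_j}\rangle)_{i,j}.$$

*Then $\|Qk_z\|\le\theta$ for every outer $z$. The principal submatrix of $K-I-K^Q$ on the outer landmarks tends to zero in operator norm, in probability.*

*Proof.* The first claim follows from Lemma 1. For the second we use decoupling, as in Vershynin's treatment of heavy-tailed columns [11].

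Let $v_i=(I-Q)k_{z_i}$ if $z_i$ is outer, and $v_i=0$ otherwise. These vectors are independent, with $\|v_i\|\le1$ and $\|\mathbb E\,v_i\otimes v_i\|\le\theta/m$. For outer landmarks, $\|v_i\|^2\ge1-\theta^2$. It suffices to prove $\mathbb E\|\Delta\|\to0$, where $\Delta_{ij}=\langle v_i,v_j\rangle\mathbf 1_{i\ne j}$.

Choose $a\in(0,1)$ with $J(a)\ge3\bar c+1$. By (3), outside an event of probability at most $e^{-n}/m$, all distinct pairs satisfy $|z_i-z_j|^2>2an$. In that case

$$|\Delta_{ij}|\le\eta:=e^{-\tau an}+\theta^2.$$

Put $T_j=\sum_i\min(\Delta_{ij}^2,\eta^2)$. Given $v_j$, its terms are independent and have total mean at most $\theta$. Since $e^t\le1+2t$ on $[0,1]$, we get $\mathbb Ee^{T_j/\eta^2}\le e^{2\theta/\eta^2}$. Hence

$$\mathbb E\max_j\sum_i\Delta_{ij}^2\le\eta^2\log m+2\theta+e^{-n},\tag{4}$$

which is exponentially small in $n$.

For independent centered $d_1\times d_2$ matrices $X_j$, Tropp [12, Theorem I] gives

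$$\Big(\mathbb E\Big\|\sum X_j\Big\|^2\Big)^{1/2}\le\sqrt{C\nu}+C\big(\mathbb E\max_j\|X_j\|^2\big)^{1/2}.$$

Here $C=4(1+2\lceil\log(d_1+d_2)\rceil)$, and $\nu$ is the larger of $\|\sum\mathbb EX_jX_j^\top\|$ and $\|\sum\mathbb EX_j^\top X_j\|$.

Averaging the block $\Delta_{B,B^c}$, padded with zeros, over all subsets $B$ gives $\Delta/4$. Thus $\mathbb E\|\Delta\|\le4\max_B\mathbb E\|\Delta_{B,B^c}\|$. Fix $B$ and condition on $(v_i)_{i\in B}$. The columns $a_j$ of the block are then independent, and

$$\sum_j\mathbb Ea_ja_j^\top\preceq\theta\,(\langle v_i,v_{i'}\rangle)_{i,i'\in B},\qquad \mathbb E|a_j|^2\le\theta.$$

Multiplying the columns by independent random signs centers them and preserves the norm of the block. Apply Tropp's inequality to these columns, with $C=O(n)$, and remove the conditioning. By (4),

$$(\mathbb E\|\Delta\|)^2\le O(n\theta)(1+\mathbb E\|\Delta\|)+o(1).$$

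This forces $\mathbb E\|\Delta\|\to0$. □

Let $\xi_*$ be the unique solution in $(0,1)$ of $J(\xi_*)=D(\xi_*)$. Put $c_*=D(\xi_*)$, so that $c_3<c_*<D(1)$.

**Corollary 4.** *Suppose $n^{-1}\log m\to c$. If $c<c_*$, then $\|K-I-K^Q\|\to0$ for sufficiently small $\delta$, and $\lambda_{\min}(K)\to1$. If $c>c_*$, then $\lambda_{\min}(K)\to0$. All limits are in probability.*

*Proof.* If $c<c_*$, take $\xi=\xi_*$ in Lemma 3. By (3), all landmarks are outer with probability tending to one. The eigenvalue claim follows because $K^Q\succeq0$ and $K$ has unit diagonal.

If $c>c_*$, the first half of the landmarks contains a point with $|z|^2\le\xi_*n$, with probability tending to one. By Lemma 2, its feature vector has vanishing distance from the span of the second half. The square of this distance bounds $\lambda_{\min}(K)$. □

## 4 The threshold and its normal profile

For $c>c_*$ the full Gram matrix is nearly singular. We will remove the inner landmarks and show that they are too few to matter. Define

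$$S(\xi)=(1+a)\log(1+a)-a\log a,\qquad\text{where }a\ge0,\quad a(1+a)=\tau\xi,$$

with $S(0)=0$. The orthogonal group acts unitarily on $\mathcal H$ and commutes with $\Sigma$. The next lemma extends the symmetry and trace argument of [1, Lemma 2] to all spherical harmonics.

**Lemma 5.** *Let $|x|^2/n\to\xi$, and let $u$ be the image of $k_x$ under a deterministic spectral projector of $\Sigma$. Let $P'$ be a random orthogonal projector whose law is invariant under conjugation by $O(n)$. If*

$$\limsup n^{-1}\log\mathbb E\operatorname{rank}P'<S(\xi),$$

*then $\mathbb E\|P'u\|^2\to0$. Moreover,*

$$S(1)=D(1),\qquad D(\xi)<S(\xi)+J(\xi)\quad(0<\xi<1).\tag{5}$$

*Proof.* Let $E_\ell$ project onto the isotypic component of the spherical harmonics of degree $\ell$. That irreducible representation has dimension

$$d_\ell=\binom{n+\ell-2}{\ell}+\binom{n+\ell-3}{\ell-1}.$$

The operator $T=\mathbb EP'$ commutes with $O(n)$. Each of its eigenvalues on the range of $E_\ell$ therefore has multiplicity at least $d_\ell$. Since $\|E_\ell u\|\le\|E_\ell k_x\|$,

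$$\langle u,Tu\rangle\le\sum_\ell\|E_\ell k_x\|^2\min(1,\operatorname{tr}T/d_\ell).\tag{6}$$

Give $\ell$ the probability $\|E_\ell k_x\|^2$, and put $\rho=\tau|x|^2$. Restricting $k$ to the sphere of radius $|x|$ gives $\mathbb EG_\ell(t)=e^{\rho(t-1)}$, where $G_\ell$ is the Gegenbauer polynomial with $G_\ell(1)=1$. With $\Lambda=\ell(\ell+n-2)$, its differential equation gives

$$G_\ell'(1)=\frac{\Lambda}{n-1},\qquad G_\ell''(1)=\frac{\Lambda(\Lambda-n+1)}{n^2-1}.$$

Termwise differentiation is valid because each power of $t$ is a finite nonnegative combination of the $G_\ell$. We obtain

$$\mathbb E\Lambda=(n-1)\rho,\qquad \operatorname{Var}\Lambda=2(n-1)\rho^2+(n-1)^2\rho=O(n^3).$$

Thus $\ell/n\to a$ in probability, and Stirling's formula gives $n^{-1}\log d_\ell\to S(\xi)$. The right side of (6) tends to zero.

At $\xi=1$ we have $a=q/(1-q)$, so $S(1)=h+\beta q/(1-q)=D(1)$. In general, $\xi S'(\xi)=b/(2\sinh b)$ with $b=\log(1+1/a)$. For $\xi<1$ we have $b>\beta$, and hence

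$$\xi\,(S+J-D)'(\xi)<(1-\xi)(\gamma-\tfrac12)<0.$$

Since $S+J-D$ vanishes at $1$, this proves (5). □

Write $\Phi$ for the standard normal distribution function.

**Theorem 6.** *Let $x\in\mathbb R^n$ be deterministic, with $\xi_n=|x|^2/n\to\xi$.*

*(a) If $\xi<1$, then for every sequence $m=m_n$,*

$$\mathbb E\big\|Pk_x-\mathbf 1\{m\Sigma\ge1\}k_x\big\|^2\to0.\tag{7}$$

*In particular,*

$$\tilde k_Z(x,x)-\Phi\Big(\frac{\log m-nD(\xi_n)}{\sqrt{nV(\xi_n)}}\Big)\to0\quad\text{in probability}.$$

*(b) If $\xi\le1$ and $n^{-1}\log m\to c$, then in probability $R_Z(x)\to1$ for $c<D(\xi)$, and $R_Z(x)\to0$ for $c>D(\xi)$.*

*Proof.* For (a), pass to a subsequence on which $n^{-1}\log m\to c\in[0,\infty]$. Set

$$v=\mathbf 1\{Y<\log m-n^{1/4}\}k_x,\qquad u=\mathbf 1\{Y>\log m+n^{1/4}\}k_x.$$

Lemma 1 gives $\|k_x-v-u\|\to0$, and Lemma 2 gives $\mathbb E\|(I-P)v\|^2\to0$. It remains to show $\mathbb E\|Pu\|^2\to0$. If $c>D(\xi)$, then already $\|u\|\to0$.

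Suppose $c\le D(\xi)$. Choose $\xi'\in(\xi,1)$ with

$$D(\xi)-J(\xi')<S(\xi).\tag{8}$$

This is possible by (5) if $\xi>0$, and because $J(0+)=\infty$ if $\xi=0$. Let $P_O$ project onto the span of the $k_{z_i}$ with $|z_i|^2\ge\xi'n$. Since $c<D(\xi')$, Lemma 3 shows that their Gram matrix is at least $I/2$ with probability tending to one. On that event,

$$\|P_Ou\|^2\le2|u(Z)|^2.$$

But $\mathbb E|u(Z)|^2=m\langle u,\Sigma u\rangle\le e^{-n^{1/4}}$. As $\|P_Ou\|\le1$, it follows that $\mathbb E\|P_Ou\|^2\to0$.

The difference $P-P_O$ is an orthogonal projector with invariant law. Its expected rank is at most $me^{-nJ(\xi')}$. By (8) and Lemma 5, $\mathbb E\|(P-P_O)u\|^2\to0$. This proves (7), and Lemma 1 gives the normal profile.

For $\xi<1$, part (b) follows from (a). For $\xi=1$, use Lemma 2 above the threshold, and Lemma 5 with $P'=P$ below it. □

The counterpart of the aspect-ratio law of [1] now follows.

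**Corollary 7.** *If $(\log m-nc_3)/\sqrt{nV(0)}\to t\in[-\infty,\infty]$, then*

$$\sup_{x,y\in\mathcal C_n}|\tilde k_Z(x,y)-\Phi(t)k(x,y)|\to0\quad\text{in probability}.$$

*Proof.* Fix $x,y$ on the circle and let $v=k_x\pm k_y$. By (2), with $p=qe^{i\beta\omega}$,

$$\langle v,e^{i\omega Y}v\rangle=\big(M_p(x,x)\pm2M_p(x,y)+M_p(y,y)\big)\,\mathbb Ee^{i\omega Y_0}.$$

The first factor tends to $\|v\|^2$ when $\omega=O(n^{-1/2})$. Lemma 1 and Lévy's continuity theorem give $\|\mathbf 1\{m\Sigma\ge1\}v\|^2\to\Phi(t)\|v\|^2$. Equation (7) and polarization give pointwise convergence. Since $\|Pk_x-Pk_{x'}\|\le\sqrt\tau|x-x'|$, a finite net makes it uniform. □

## 5 The limit shape below the threshold

Below $c_3$ the approximant tends to zero, so we need an estimate with small relative error. Put $\varphi(t)=t/(1+t)$.

**Lemma 8.** *Suppose $n^{-1}\log m\to c<c_*$, and take $Q$ as in Lemma 3 with $\xi=\xi_*$ and $\delta$ sufficiently small. For deterministic $v=v_n\in\mathcal H$, put $u=(I-Q)v$ and $\mathcal W=\langle v,\varphi(m\Sigma)v\rangle$. Then*

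$$\|Pv\|^2=\langle Qv,\varphi(m\Sigma)Qv\rangle+|u(Z)|^2+o_{\mathbb P}(\mathcal W).$$

*Proof.* By (3) we may assume that the expected number of inner landmarks is at most $\theta^2$. For deterministic $f\in\mathcal H$, we claim that

$$\Big\|\sum_if(z_i)Qk_{z_i}-mQ\Sigma f\Big\|^2=O_{\mathbb P}\big(\theta^2m\langle f,\Sigma f\rangle\big).\tag{9}$$

Deleting the inner terms changes nothing, with probability tending to one. The remaining sum has variance at most $\theta^2m\int f^2d\mu$, by Lemma 3. By Cauchy–Schwarz, its squared bias is at most $m^2\mu(\text{inner})\int f^2d\mu$. This proves (9).

By Corollary 4, $\|Pv\|^2=(1+o_{\mathbb P}(1))N$, where

$$N=v(Z)^\top(I+K^Q)^{-1}v(Z)=\min_{w\in\operatorname{ran}Q}\big\{\|w\|^2+|v(Z)-w(Z)|^2\big\}.$$

Put $\widehat\Sigma=\sum_iQk_{z_i}\otimes Qk_{z_i}$ and $g=\sum_iu(z_i)Qk_{z_i}$. Substituting $w=Qv+w'$ and minimizing over $w'$ gives

$$N=\|Qv\|^2+|u(Z)|^2-\langle Qv-g,(I+\widehat\Sigma)^{-1}(Qv-g)\rangle.\tag{10}$$

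Let $f=(I+m\Sigma)^{-1}Qv$. The spectral theorem gives

$$m\langle f,\Sigma f\rangle\le\mathcal W,\qquad m\langle u,\Sigma u\rangle\le2\mathcal W,\qquad \|f\|^2\le\|Qv\|^2\le2\mathcal W/\theta.$$

Apply (9) to $u$ and to $f$, noting that $Q\Sigma u=0$. Both $g$ and $(I+\widehat\Sigma)f-Qv$ have norm $O_{\mathbb P}(\theta\sqrt{\mathcal W})$. The last inner product in (10) is therefore $\langle Qv,f\rangle+O_{\mathbb P}(\sqrt\theta\,\mathcal W)$. This gives the asserted formula for $N$. Since $N=O_{\mathbb P}(\mathcal W)$, it also holds for $\|Pv\|^2$. □

**Theorem 9.** *Fix $r\ge1$ and take fixed queries $x,y\in\mathbb R^r\subset\mathbb R^n$. Suppose $n^{-1}\log m\to c\in[0,c_3)$.*

*(a) If $c=0$, then $\tilde k_Z^\circ(x,y)\to1$ in probability.*

*(b) If $0<c<c_1$, let $\xi_c\in(0,1)$ solve $J(\xi_c)=c$, and put $\zeta=(1-\xi_c)/(2\tau\xi_c)\in(0,1)$. The finite-dimensional distributions of $\tilde k_Z^\circ$ converge to those of $F^\circ$, where*

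$$F(x,y)=\sum_{j\ge1}\Gamma_j^{-1/\zeta}k(x,g_j)k(y,g_j).$$

*Here the $\Gamma_j$ are the arrival times of a unit-rate Poisson process. The $g_j\sim N(0,I_r)$ are independent of each other and of that process.*

*(c) If $c_1\le c\le c_2$, then in probability*

$$\tilde k_Z^\circ(x,y)\to\exp\Big(-\frac{\tau^2}{1+2\tau}\,\frac{|x-y|^2}2\Big).$$

*(d) If $c_2<c<c_3$, define $p\in(q^2,q)$, $\tau_c$ and $\epsilon_n$ by*

$$c=h+\frac{\beta p^2}{1-p^2},\qquad \tau_c=\frac{\kappa p}{1-p^2},\qquad \epsilon_n=\frac{\sum_{L\in\mathbb Z}(-q/p)^L\varphi(m\lambda_L)}{\sum_{L\in\mathbb Z}(q/p)^L\varphi(m\lambda_L)},$$

*where $\lambda_L=(1-q)^nq^L$ for all integers $L$. Then $\sup_n|\epsilon_n|<1$, and $\tilde k_Z^\circ(x,y)-F_n^\circ(x,y)\to0$ in probability, where*

$$F_n(x,y)=e^{-\tau_c|x-y|^2/2}+\epsilon_ne^{-\tau_c|x+y|^2/2}.$$

*The parameter $\tau_c$ increases from $\tau^2/(1+2\tau)$ to $\tau$ across this interval.*

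*Proof.* For $0<p<1$, the kernel $M_p^\circ$ is Gaussian with parameter $\kappa p/(1-p^2)$. This parameter equals $\tau^2/(1+2\tau)$ at $p=q^2$ and $\tau$ at $p=q$. Also $M_{-p}(x,y)=M_p(x,-y)$. We distinguish three ranges of $c$.

*The range $0\le c\le c_1$.* Since $c<h$, we have $Q=0$ for small $\delta$ and large $n$. Corollary 4 gives $\|K-I\|\to0$ in probability. Hence $\tilde k_Z^\circ-A^\circ\to0$, where

$$A(x,y)=\sum_ik(x,z_i)k(y,z_i)=\sum_ie^{-\tau U_i}k(x,g_i)k(y,g_i).$$

Here $g_i$ consists of the first $r$ coordinates of $z_i$, and $U_i=|z_i|^2-|g_i|^2\sim\chi^2_{n-r}$ is independent of $g_i$. Let $f_n$ and $\Psi_n$ be the density and distribution function of $U_i$. If $t/n\to\xi\in(0,1]$, the explicit log-concave density satisfies

$$\frac{f_n(t+s)}{f_n(t)}\le e^{\sigma_ns},\qquad \frac{f_n(t+s)}{f_n(t)}\to e^{\sigma s},\qquad \sigma_n:=(\log f_n)'(t)\to\sigma:=\frac{1-\xi}{2\xi}.\tag{11}$$

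If $c=0$, let $t=\min_iU_i$. Then $t/n\to1$ in probability, so (11) gives $f_n(t)/\Psi_n(t)\to0$. Given $t$, the expected sum of the other weights $e^{-\tau(U_i-t)}$ is at most

$$\frac{mf_n(t)}{(\tau-\sigma_n)(1-\Psi_n(t))}$$

whenever $\sigma_n<\tau$. This tends to zero in probability, because $\Psi_n(t)$ is the minimum of $m$ uniform variables. One term of $A$ dominates, which proves (a).

If $c>0$, define $t$ by $m\Psi_n(t)=1$. Then $t/n\to\xi_c$ and $\sigma=\tau\zeta$. Since $c_1=J(1/(1+2\tau))$, we have $\zeta\le1$, with equality exactly at $c_1$. Integrating (11) over $s<0$ gives $mf_n(t)\to\sigma$. On every half-line $(-\infty,B]$, the points $U_i-t$ therefore converge to the Poisson process $\{\sigma^{-1}\log\Gamma_j\}$.

If $\zeta<1$, the weights $e^{-\tau(U_i-t)}$ of the points beyond $B$ have expected sum $O(e^{-(\tau-\sigma_n)B})$. The factors $k(x,g_i)k(y,g_i)$ are bounded, so letting $B\to\infty$ proves (b).

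If $\zeta=1$, the largest weight is tight, while the total weight diverges in probability because $\sum\Gamma_j^{-1}=\infty$. Apply Chebyshev's inequality conditionally on the weights. The weighted average of $k(x,g_i)k(y,g_i)$ tends to its expectation $(1+2\tau)^{-r/2}M_{q^2}(x,y)$. This proves (c) at $c_1$.

*The range $c_1<c<c_2$.* Put $b_n=m(1+2\tau)^{-n/2}$. Equation (2) gives

$$m\langle k_x,\Sigma k_y\rangle=b_nM_{q^2}(x,y).$$

It also shows that, under weights proportional to $\lambda_L\|\Pi_Lk_x\|^2$, the variable $-\log\lambda_L$ has mean $nc_2+O(1)$ and variance $O(n)$. Choose $\delta<c_2-c$. Chebyshev's inequality then gives $m\langle Qk_x,\Sigma Qk_x\rangle=o(b_n)$, and likewise for $y$. Lemma 8 with $v=k_x\pm k_y$ yields

$$\tilde k_Z(x,y)=\sum_ik(x,z_i)k(y,z_i)+o_{\mathbb P}(b_n).$$

Let $X_i$ be the $i$th summand divided by its mean. Gaussian integration gives

$$\mathbb EX_i^{1+\varepsilon}=O(1)\frac{(1+2\tau)^{(1+\varepsilon)n/2}}{(1+2\tau(1+\varepsilon))^{n/2}}=O(1)\,e^{n(\varepsilon c_1+O(\varepsilon^2))}.$$

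For independent centered variables and $0<\varepsilon\le1$, the von Bahr–Esseen inequality [13] bounds the absolute moment of order $1+\varepsilon$ of their sum by twice the sum of these moments. Since $c>c_1$, a small $\varepsilon$ gives $m^{-1}\sum X_i\to1$ in probability. Thus $\tilde k_Z/b_n\to M_{q^2}$, which proves (c) in this range.

*The range $c_2\le c<c_3$.* Define $p\in[q^2,q)$ as in (d). Expand $M_s(x,y)=\sum_{i\ge0}M^{(i)}(x,y)s^i$. The coefficients do not depend on $n$, and the series converges absolutely at $s=q$. By (2), every bounded function $\chi$ satisfies

$$\langle k_x,\chi(m\Sigma)k_y\rangle=\sum_{i\ge0}q^iM^{(i)}(x,y)\,\langle k_0,\chi(mq^i\Sigma)k_0\rangle.\tag{12}$$

Put $W_i=\langle k_0,\varphi(mq^i\Sigma)k_0\rangle$. Then $W_i\le W_0$, so for $0\le\chi\le\varphi$ we may use dominated convergence in (12) after dividing by $W_0$.

The vector $k_0$ has only even levels. By (2), their masses $\rho_j=\|\Pi_{2j}k_0\|^2$ satisfy

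$$\rho_j/\rho_{j-1}=q^2(n/2+j-1)/j.\tag{13}$$

This ratio decreases in $j$. Let $j_0$ be the largest integer with $m\lambda_{2j_0}\ge1$. Then $m\lambda_{2j_0}<q^{-2}$, $W_0\ge\rho_{j_0}/2$ and $2j_0/n\to p^2/(1-p^2)$. Set $\rho_j=0$ for $j<0$ and $a_n=\rho_{j_0}/\rho_{j_0-1}$. For each integer $l$,

$$\rho_{j_0+l}/\rho_{j_0}\le a_n^{\,l},\qquad \rho_{j_0+l}/\rho_{j_0}\to(q/p)^{2l},\qquad a_n\to(q/p)^2\in(1,q^{-2}].\tag{14}$$

Fix $\varepsilon>0$. By (13), successive ratios of the sequence $q^{2l}\rho_{j_0+l}$ are at most $1+o(1)$ for $l\ge0$. For $l\ge\varepsilon n/2$ they are bounded by a constant below one. Hence

$$\sum_{l\ge\varepsilon n}q^{2l}\rho_{j_0+l}=o(\rho_{j_0}).$$

Using (12) with $\chi=\varphi\mathbf 1_{[0,\theta]}$, we conclude that $\langle u,\varphi(m\Sigma)u\rangle=o(W_0)$ for $u=(I-Q)(k_x\pm k_y)$. Thus also $\mathbb E|u(Z)|^2=o(W_0)$. Lemma 8 and polarization give

$$\tilde k_Z(x,y)=\sum_{i\ge0}q^iM^{(i)}(x,y)W_i+o_{\mathbb P}(W_0).\tag{15}$$

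Suppose $c=c_2$, so that $p=q^2$. By (14), each fixed $l\ge0$ contributes at least $(\frac12+o(1))\rho_{j_0}$ to $W_0$. Hence $W_0/\rho_{j_0}\to\infty$, whereas the terms with $l\le B$ contribute $O(\rho_{j_0})$ for fixed $B$. On the other terms the argument of $\varphi$ is $O(q^{2B})$. Since $\varphi(t)\sim t$ at zero, $W_i/W_0\to q^i$. Equation (15) gives $\tilde k_Z/W_0\to M_{q^2}$, completing (c).

Suppose $c>c_2$. Then (14) provides a summable geometric bound at both ends, and

$$\frac{W_i}{\rho_{j_0}}=(p/q)^iA_{i\bmod2}+o(1),\qquad A_e=\sum_{l\equiv e\ (\mathrm{mod}\ 2)}(q/p)^l\varphi(m\lambda_{2j_0+l}).$$

Both $A_0$ and $A_1$ lie between positive constants, and $\epsilon_n=(A_0-A_1)/(A_0+A_1)$. Substitution in (15) gives

$$\frac{\tilde k_Z(x,y)}{\rho_{j_0}}=\frac{A_0+A_1}2\big(M_p(x,y)+\epsilon_nM_p(x,-y)\big)+o_{\mathbb P}(1).$$

Normalizing the diagonal proves (d). □

The reflected term in (d) cannot be dropped in general. Write $p=q^{1+\sigma}$, $s=\log m-nh$ and $g(t)=e^{\sigma t}/(1+e^t)$. Up to a positive factor, $\epsilon_n$ equals $\sum_L(-1)^Lg(\beta L-s)$, which changes sign under $s\mapsto s+\beta$. This function is not identically zero, because the Fourier transform $\pi/\sin(\pi(\sigma+i\omega))$ of $g$ has no zeros.

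**Corollary 10.** *Suppose $\liminf n^{-1}\log m<c_3$. There are no positive functions $w_n$, even depending on $Z$, such that $w_n(x)w_n(y)\tilde k_Z(x,y)\to k(x,y)$ in probability for all $x,y$ on the circle.*

*Proof.* Such convergence would imply $\tilde k_Z^\circ\to k$. Pass to a subsequence with a limiting rate $c<c_3$ and apply Theorem 9. Cases (a) and (c) give a different limit. In case (b), the first term dominates $F$ with positive probability, making $F^\circ(e_1,-e_1)$ close to one.

In case (d), pass to a further subsequence with $\epsilon_n\to\epsilon$. As a function of $t=x^\top y\in[-1,1]$, the limit is proportional to $e^{\tau_ct}+\epsilon e^{-\tau_ct}$. Since $0<\tau_c<\tau$, it is not proportional to $e^{\tau t}$. □

## 6 A far-query comparison and what remains open

The restriction $\xi\le1$ in Theorem 6(b) is necessary. Further out, one can exploit the fact that the region containing most landmarks has already been learned.

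**Proposition 11.** *For every $\xi>1$ there is $c<D(\xi)$ such that $R_Z(x)\to0$ in probability whenever $x$ is deterministic, $|x|^2/n\to\xi$ and $n^{-1}\log m\to c$.*

*Proof.* Put $e_L=\lambda_L^{-1/2}\Pi_Lk_x$ and $G_\omega=\sum_Le^{iL\omega}e_L$. This function has norm one in $L^2(\mu)$. By (1), it is proportional to $M_p(x,\cdot)$ with $p=\sqrt q\,e^{i\omega}$. Completing the square shows that

$$|G_\omega|^2\mu=N\big(ax,(1-a^2)I_n\big),\qquad a=\frac{2\sqrt q\cos\omega}{1+q}.$$

Choose $\xi'$ with

$$1+\frac{4q}{(1+q)^2}(\xi-1)<\xi'<\xi,$$

and let $B=\{|z|^2>\xi'n\}$. Gaussian concentration gives $\int_B|G_\omega|^2d\mu\le e^{-\delta n}$ for some $\delta>0$ and all large $n$, uniformly in $\omega$. Fourier inversion and Jensen's inequality give the same bound for every $e_L$.

Take two disjoint groups of $m'=\lfloor m/2\rfloor$ landmarks. Let $P_1$ and $R_1$ be the projector and residual of the first group. By Lemma 2, after decreasing $\delta$, we have $\mathbb ER_1(z)\le2e^{-\delta n}$ off $B$ whenever $\log m'\ge n(D(\xi')+D(\xi))/2$. Fix

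$$0<\varepsilon<\tfrac13\min\{\delta,\,D(\xi)-D(\xi')\},\qquad c=D(\xi)-\varepsilon.$$

Set $v=\mathbf 1\{Y\le n(D(\xi)+\varepsilon)\}k_x$ and $w=\Sigma^{-1}v$. Lemma 1 gives $\|k_x-v\|\to0$. The function $w$ is a sum of $O(n)$ orthogonal terms $\lambda_L^{-1/2}e_L$, and

$$\int w^2d\mu\le e^{n(D(\xi)+\varepsilon)},\qquad \int_Bw^2d\mu\le O(n^2)\,e^{n(D(\xi)+\varepsilon-\delta)}.$$

Summing over the second group, form

$$P_1v+\frac1{m'}\sum_iw(z_i)(I-P_1)k_{z_i}.$$

This vector lies in the range of $P$, and its mean given the first group is $v$. Therefore

$$\mathbb E\|(I-P)v\|^2\le\frac1{m'}\int w^2\,\mathbb ER_1\,d\mu\le e^{n(2\varepsilon-\delta)+o(n)}\to0.\qquad\square$$

For $\xi>1$, Lemma 5 shows that every rate below $S(\xi)$ fails. We have not determined the exact threshold between $S(\xi)$ and $D(\xi)$. At $\xi=1$ we have proved the exponent but not the profile. Theorem 9 treats finitely many fixed queries at a time. Bandwidths depending on $n$, and other radial kernels such as the Matérn family, are not covered.
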